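# Interpolation of Inexactly Smooth Convex Functions up to a Factor 1+ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zoll and Grimmer gave pairwise inequalities that characterize interpolation by inexactly smooth convex functions up to a factor $c_L\le 2$. We reduce this factor to $1+\varepsilon$ for every $\varepsilon>0$. Our conditions are explicit inequalities indexed by labeled trees. Each involves a number of observations that depends only on $\varepsilon$, and not on the dimension, the size of the data, or the function class. Taken over all trees, they characterize interpolation exactly. They are also convex in the Gram variables, so they give convex Performance Estimation Problems (PEPs) whose values converge to a method's true worst case. Finally, we show that the best universal factor attainable by conditions on $k$ observations at a time is $1+(\log k)^{-\Theta(1)}$.

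## 1 Introduction

A first-order method for $\min_{x\in\mathbb R^d}f(x)$ sees its objective only through observations $(x_i,f_i,g_i)$ with $f_i=f(x_i)$ and $g_i\in\partial f(x_i)$. Performance estimation [6, 14] finds the method's worst case by optimizing over these observations. For the answer to be tight, one needs an interpolation theorem saying which observations come from a function in the given class.

Building on the inexact quadratic bounds of [5, 10], Zoll and Grimmer [15] call a convex function $f:\mathbb R^d\to\mathbb R$ *$L(\cdot)$-inexactly smooth* if
$$f(y)\le f(x)+\langle g,y-x\rangle+\frac{L(\delta)}2\|y-x\|^2+\delta\qquad\forall x,y,\ g\in\partial f(x),\ \delta\ge0. \tag{1.1}$$
This covers smooth, Lipschitz and Hölder smooth functions and their sums. Their main theorem [15, Theorem 3.3] concerns the inequalities
$$f_j-f_i-\langle g_i,x_j-x_i\rangle-\frac{\|g_i-g_j\|^2}{2L(\delta)}+\delta\ge0\qquad\forall i,j,\ \delta\ge0. \tag{1.2}$$
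These are necessary for interpolation by an $L(\cdot)$-inexactly smooth function. They are sufficient for interpolation by a $c_LL(\cdot/c_L)$-inexactly smooth function, where $c_L\le2$ in general and $c_L\le2^{1-p}$ for Hölder exponent $p$. No factor is lost when $p\in\{0,1\}$.

The same question appears in Whitney extension theory. Improving on [1], Deck and Mudarra [4, Theorems 1.3 and 1.4] obtained the constants $2$ and $2^{1-p}$ for convex $C^{1,\omega}$ extension in Hilbert spaces from pairwise conditions. Without convexity and in a fixed dimension, Fefferman [7] extended prescribed jets with $C^m$ norm within $1+\varepsilon$ of optimal. When only function values are prescribed, tests on subsets of bounded size may fail to reach $1+\varepsilon$ [8]. In the PEP literature, [13] gives a general procedure for strengthening necessary inequalities.

**Our Contributions.** We show that, for every inexactly smooth class, the loss can be made arbitrarily small while keeping the conditions finite and convex.

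- **Interpolation Theory.** Theorem 3.2 replaces $c_L$ by a factor tending to one, uniformly in $L(\cdot)$, the dimension and the data. Theorem 3.3 gives exact conditions. Corollary 3.4 is a dimension-free finiteness principle with constant $1+\varepsilon$.
- **Convergent Performance Estimation.** Theorem 3.9 gives convex programs whose values converge to the true worst case of any fixed-step method. At each level of this hierarchy, their size is polynomial in the number of steps.
- **A Lower Bound.** Theorem 4.1 exhibits one $L(\cdot)$ for which all conditions on $k$ observations lose a factor $1+\Omega((\log k)^{-8})$. So no finite $k$ is exact, and our rate is optimal up to the power of $\log k$.

We have not optimized constants, and our explicit factor drops below two only for extremely large trees. The results describe what finite conditions can certify, rather than which trees are best to use in computations.

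## 2 Preliminaries and Averaged Forms of Inexact Smoothness

All random variables below are defined on finite probability spaces, and $f^*$ denotes the Fenchel conjugate. We use the same assumptions as [15].

**Assumptions on $L(\delta)$.** The function $L:[0,\infty)\to(0,\infty]$ is nonincreasing, convex, lower semicontinuous and finite on $(0,\infty)$, and $1/L$ is concave.

Optimizing over $\delta$ in (1.1) and (1.2) produces the radial functions
$$\theta(y)=\inf_{\delta\ge0}\Big\{\frac{L(\delta)}2\|y\|^2+\delta\Big\},\qquad \psi(u)=\sup_{\delta\ge0}\Big\{\frac{\|u\|^2}{2L(\delta)}-\delta\Big\}.$$
By [15, Lemma 2.9], $\theta$ is convex and vanishes only at $0$, and $\psi=\theta^*$. So $\psi$ is nonnegative and lower semicontinuous, though possibly infinite. For $y\neq0$, fix a minimizer $\delta_y$ in the definition of $\theta(y)$, which exists by lower semicontinuity, and write
$$\theta(y)=e_y+\delta_y,\qquad e_y=\tfrac12L(\delta_y)\|y\|^2 .$$
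Convexity and the definition of $\theta$ give
$$\lambda\theta(y)\le\theta(\lambda y)\le\lambda^2\theta(y)\ \text{ if }\lambda\ge1,\qquad \theta(x)\le2\theta(y)+2\theta(z)\ \text{ if }\|x\|\le\|y\|+\|z\|. \tag{2.1}$$
Replacing $L$ by $cL(\cdot/c)$ preserves our assumptions. It changes $\theta$ to $c\theta$ and $\psi$ to $c\psi(\cdot/c)$.

The next two lemmas follow from standard arguments, given in Appendix A.

**Lemma 2.1.** *For convex $f:\mathbb R^d\to\mathbb R$, the following are equivalent:*

1. *$f$ is $L(\cdot)$-inexactly smooth;*
2. *$\mathbb Ef(z+Y)\le f(z+\mathbb EY)+\mathbb E\theta(Y)$ for all $z$ and all random vectors $Y$;*
3. *$f^*(\mathbb EU)+\mathbb E\psi(U-\mathbb EU)\le\mathbb Ef^*(U)$ for all random vectors $U$.*

To iterate condition 2, take steps $Y_1,\dots,Y_n$ adapted to a filtration $(\mathcal F_t)$, and put $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]$. The *walk* with these steps and its *cost* are
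$$X_t=\sum_{s=1}^t(Y_s-\bar Y_s),\qquad \operatorname{cost}(X)=\sum_{t=1}^n\mathbb E\theta(Y_t).$$
We need a crude inequality of von Bahr–Esseen type [2].

**Lemma 2.2.** *Every walk satisfies $\mathbb E\theta(X_n)\le6\operatorname{cost}(X)$.*

## 3 Interpolation and Performance Estimation

Consider a nonempty set of observations $\mathcal H=\{(x_i,f_i,g_i)\}_{i\in\mathcal I}$, and let $\ell_i(x)=f_i+\langle g_i,x-x_i\rangle$. We call $\mathcal H$ *$c$-interpolable* if some convex, $cL(\cdot/c)$-inexactly smooth $f$ has $f(x_i)=f_i$ and $g_i\in\partial f(x_i)$ for all $i$. When $c=1$ we say *interpolable*.

**Definition 3.1.** Choose $j\in\mathcal I$, and label each leaf $v$ of the complete $m$-ary tree of depth $T$ by some $i(v)\in\mathcal I$, allowing repetition. For a node $v$, let $|v|$ be its depth, $v^-$ its parent, and $\bar g_v$ the average of the gradients labeling the leaves of its subtree. At the root, set $\bar g_{v^-}=g_j$. The *$(m,T)$-tree inequalities* require, for all such choices,
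$$f_j-\frac1{m^T}\sum_{|v|=T}\ell_{i(v)}(x_j)-\sum_v\frac{\psi(\bar g_v-\bar g_{v^-})}{m^{|v|}}\ge0. \tag{3.1}$$

Constant labelings give exactly (1.2), and even small trees give more. Take $\psi(u)=u^4$ on $\mathbb R$, which corresponds to Hölder exponent $1/3$. The observations $(0,0,0)$, $(8,7,1)$ and $(-8,7,-1)$ satisfy (1.2). With $m=3$, $T=1$, $x_j=0$ and leaf gradients $1,1,-1$, the left side of (3.1) is $1-97/81<0$.

**Theorem 3.2.** *Let $L(\cdot)$ satisfy our assumptions, and let $m\ge2$ and $T\ge1$. If $\mathcal H$ is interpolable, then the $(m,T)$-tree inequalities hold. Conversely, if they hold, then $\mathcal H$ is $c_{m,T}$-interpolable, where*
$$c_{m,T}=\Big(\frac m{m-1}\Big)^2\big(1+30\,T^{-1/43}\big).$$

Since (3.1) includes (1.2), one may always use the smaller of $c_{m,T}$ and $c_L$. Using all trees removes the loss entirely.

**Theorem 3.3.** *Let $L(\cdot)$ satisfy our assumptions. Then $\mathcal H$ is interpolable if and only if the $(m,T)$-tree inequalities hold for all $m$ and $T$.*

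Each inequality (3.1) involves at most $m^T+1$ observations. Taking $m=\lceil8/\varepsilon\rceil+1$ and $T=\lceil(90/\varepsilon)^{43}\rceil$ therefore gives the following.

**Corollary 3.4.** *For $\varepsilon\in(0,1]$ there is an integer $k(\varepsilon)=\exp(O(\varepsilon^{-43}\log(2/\varepsilon)))$ with the following property. For every dimension and every $L(\cdot)$ satisfying our assumptions, if all subsets of $\mathcal H$ of size at most $k(\varepsilon)$ are interpolable, then $\mathcal H$ is $(1+\varepsilon)$-interpolable.*

Recall that $f$ is $(\beta,p)$-Hölder smooth if $\|\nabla f(x)-\nabla f(y)\|\le\beta\|x-y\|^p$. Such a convex function is inexactly smooth with $\theta(y)=\frac{\beta}{p+1}\|y\|^{p+1}$. In turn, this inexact smoothness implies $((\frac{p+1}{2p})^p\beta,p)$-Hölder smoothness [15, Proposition 2.1].

**Corollary 3.5.** *Let $p\in(0,1]$ and $\psi(u)=\frac p{p+1}\beta^{-1/p}\|u\|^{(p+1)/p}$. Observations of a convex $(\beta,p)$-Hölder smooth function satisfy the $(m,T)$-tree inequalities. Conversely, observations satisfying them are interpolated by a convex $\big(c_{m,T}(\frac{p+1}{2p})^p\beta,\,p\big)$-Hölder smooth function.*

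In the limit, this removes the factor $2^{1-p}$ from [15, Corollary 3.4]. The remaining factor $(\frac{p+1}{2p})^p\le1.263$ is shown in [15, Section 2.1] to be unavoidable for conditions valid on the whole inexactly smooth class.

### 3.1 Proof of Interpolation Results

The tree inequalities will give us a function satisfying condition 2 of Lemma 2.1 up to a small additive error. Applied step by step along a walk, this error would grow with the number of steps. The following proposition, proved in Section 3.2, gives a bound independent of that number.

**Proposition 3.6.** *Let $0<\gamma\le6^{-43}$, and let $w:\mathbb R^d\to\mathbb R$ be convex with*
$$\mathbb Ew(z+Y)\le w(z+\mathbb EY)+\mathbb E\theta(Y)+\gamma\,\theta(z+\mathbb EY)\qquad\forall z,Y. \tag{3.2}$$
*Then every walk satisfies $\mathbb Ew(X_n)\le w(0)+(1+30\gamma^{1/43})\operatorname{cost}(X)$.*

Two classical ideas enter the next proof. The sampling step is Maurey's empirical method [12]. The interpolant is a supremum over martingales, as in Pisier's renorming theorem [11] and Burkholder's method [3].

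**Proof of Theorem 3.2.** Given affine functions $a_1,\dots,a_m$ with slopes $u_1,\dots,u_m$ and mean slope $\bar u$, define their *merge* as
$$\frac1m\sum_{l=1}^m\big(a_l+\psi(u_l-\bar u)\big).$$
Let $\mathcal A_0=\{\ell_i\}_{i\in\mathcal I}$, and let $\mathcal A_{t+1}$ consist of all merges of members of $\mathcal A_t$. Merging copies of one function shows $\mathcal A_t\subseteq\mathcal A_{t+1}$. Unrolling the recursion, (3.1) says that $a(x_j)+\psi(\nabla a-g_j)\le f_j$ for all $a\in\mathcal A_T$ and all $j$. Since $\psi=\theta^*$, this is equivalent to
$$a(x)\le\ell_j(x)+\theta(x-x_j)\qquad\forall x\in\mathbb R^d,\ a\in\mathcal A_T,\ j\in\mathcal I. \tag{3.3}$$

Suppose $f$ interpolates $\mathcal H$. By condition 3 of Lemma 2.1, a merge of affine minorants of $f$ is again a minorant. Hence every $a\in\mathcal A_T$ has $a\le f\le\ell_j+\theta(\cdot-x_j)$, which is (3.3).

For the converse, assume (3.3). We proceed in three steps.

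*Step 1: An approximate interpolant.* The convex functions $w_t=\sup_{a\in\mathcal A_t}a$ satisfy
$$\ell_j\le w_0\le\dots\le w_T\le\ell_j+\theta(\cdot-x_j)\qquad\forall j. \tag{3.4}$$
Take $t<T$, functions $a_l\in\mathcal A_t$ with slopes $u_l$, and vectors $y_1,\dots,y_m$ with mean $\bar y$. The Fenchel–Young inequality gives
$$\frac1m\sum_l\big(a_l(x+y_l-\bar y)-\theta(y_l)\big)=\frac1m\sum_l\big(a_l(x)+\langle u_l-\bar u,y_l\rangle-\theta(y_l)\big)\le w_{t+1}(x).$$
Taking suprema, we may replace each $a_l$ on the left by $w_t$.

Now let $y_l=\frac m{m-1}Y^{(l)}$, where the $Y^{(l)}$ are independent copies of a random vector $Y$. Then $\mathbb E[y_l-\bar y\mid Y^{(l)}]=Y^{(l)}-\mathbb EY$. With $\kappa=(\frac m{m-1})^2$, Jensen's inequality and (2.1) give
$$\mathbb Ew_t(x+Y-\mathbb EY)\le w_{t+1}(x)+\kappa\,\mathbb E\theta(Y).$$
Set $w=\frac1T\sum_{t=0}^{T-1}w_t$. By (3.4), $w(x_j)=f_j$ and $w_T-w_0\le\theta(\cdot-x_j)$. Averaging over $t$ therefore yields
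$$\mathbb Ew(x+Y-\mathbb EY)\le w(x)+\kappa\,\mathbb E\theta(Y)+\tfrac1T\theta(x-x_j)\qquad\forall j. \tag{3.5}$$

*Step 2: A bound for all walks.* We claim that for $c=c_{m,T}$, every $j$ and every walk,
$$\mathbb Ew_0(x_j+X_n)\le f_j+c\operatorname{cost}(X). \tag{3.6}$$
If $T<6^{43}$, then $c>6$, and the claim follows from (3.4) and Lemma 2.2. Otherwise, by (3.5), Proposition 3.6 applies to $w(x_j+\cdot)$ with $\kappa\theta$ in place of $\theta$ and $\gamma=1/T$. The claim follows because $w_0\le w$.

*Step 3: The interpolant.* Define
$$f(x)=\sup_{\text{walks }X}\big\{\mathbb Ew_0(x+X_n)-c\operatorname{cost}(X)\big\}.$$
This is a supremum of convex functions. The zero walk gives $f\ge w_0\ge\ell_j$, and (3.6) gives $f(x_j)\le f_j$. So $f(x_j)=f_j$ and $g_j\in\partial f(x_j)$.

Starting from $z+\mathbb EY$, a first step $Y$ leads to $z+Y$. Continuing with an arbitrary walk for each value of $Y$ shows that
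$$\mathbb Ef(z+Y)\le f(z+\mathbb EY)+c\,\mathbb E\theta(Y).$$
Taking $z=x_j$ and $Y=\pm y$ with equal probabilities shows that $f$ is finite. By Lemma 2.1, it is $cL(\cdot/c)$-inexactly smooth. ∎

**Proof of Theorem 3.3.** Necessity is part of Theorem 3.2. If all tree inequalities hold, then (3.6) holds for every $c_{m,T}$, and hence for $c=1$. Step 3 then gives the interpolant. ∎

### 3.2 Proof of Proposition 3.6

Set $\varepsilon=3\gamma^{1/43}\le\frac12$. We cut the walk into phases on which $\|X_t\|$ is roughly constant. On each phase we replace $w$ by a smooth function, at a tolerance $\delta$ adapted to that phase. Smoothing saves on short steps and loses on long ones, and we choose $\delta$ so that the savings cover the losses.

For $\delta>0$, consider the regularization of Lasry–Lions type [9]
$$\Phi(x)=\sup_{\mathbb EZ=0}\mathbb E\Big[w(x+Z)-\frac{L(\delta)}2\|Z\|^2\Big].$$
By (3.2) and the definition of $\theta$,
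$$w\le\Phi\le w+\delta+\gamma\theta. \tag{3.7}$$
The function $\Phi$ is convex, and $\Phi-\frac{L(\delta)}2\|\cdot\|^2$ is the concave envelope of $w-\frac{L(\delta)}2\|\cdot\|^2$. Hence $\Phi$ is differentiable, with
$$0\le B_z(y):=\Phi(z+y)-\Phi(z)-\langle\nabla\Phi(z),y\rangle\le\frac{L(\delta)}2\|y\|^2. \tag{3.8}$$
We use (3.8) for short steps, meaning those with $\delta_y\le\delta$. The next lemma handles long steps.

**Lemma 3.7.** *Let $y\ne0$ have $\delta_y>\delta$, and put $\rho_y=L(\delta_y)/L(\delta)\le1$. For all $z$ and all $s\in(0,\frac12]$,*
$$B_z(y)\le\theta(y)+6s(1-\rho_y)e_y+\frac{2\delta+4\gamma\theta(z)+4\gamma\theta(y)}s .$$

*Proof.* Write $\rho=\rho_y$ and $a=(1-\rho)s/(1-s)\le1$. Let $P$ equal $z+y$ with probability $s$ and $z-ay$ otherwise, so that $\mathbb EP=z+\rho sy$. Let $z'=z+(\rho s-a)y$. Then $P-z'$ equals $\lambda y$ with probability $s$ and $-\rho sy$ otherwise, where
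$$\lambda=\rho(1-s)+\frac{1-\rho}{1-s}.$$
Both $P$ and $\mathbb EP$ have norm at most $\|z\|+\|y\|$. So (3.2) at $z'$, together with (3.7) and (2.1), gives
$$\mathbb E\Phi(P)-\Phi(\mathbb EP)\le\mathbb E\theta(P-z')+\delta+4\gamma\theta(z)+4\gamma\theta(y).$$
By (3.8), the left side is at least $sB_z(y)-B_z(\rho sy)\ge sB_z(y)-\rho s^2e_y$. Using the tolerances $\delta_y$ and $\delta$ for the two values of $P-z'$,
$$\mathbb E\theta(P-z')\le s(\lambda^2e_y+\delta_y)+(1-s)(\rho s^2e_y+\delta).$$
Combining these bounds and dividing by $s$,
$$B_z(y)\le\delta_y+\big(\lambda^2+\rho s(2-s)\big)e_y+\frac{2\delta+4\gamma\theta(z)+4\gamma\theta(y)}s.$$
By convexity, $\lambda^2\le\rho(1-s)^2+(1-\rho)(1-s)^{-2}$. So the coefficient of $e_y$ is at most $\rho+(1-\rho)(1-s)^{-2}\le1+6s(1-\rho)$. ∎

**Lemma 3.8.** *Let $x\ne0$, and let $X$ be a walk with $Y_t=0$ whenever $\|X_{t-1}\|>\|x\|/2$. Then*
$$\mathbb Ew(x+X_n)\le w(x)+(1+9\varepsilon)\operatorname{cost}(X)+\frac\varepsilon{48}\theta(x).$$

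*Proof.* Let $C=\operatorname{cost}(X)$, which we may assume is positive. Let $\nu$ be the sum of the laws of the $Y_t$, restricted to $\mathbb R^d\setminus\{0\}$, so that $\int\theta\,d\nu=C$. For $\xi>0$ define
$$U_1(\xi)=\varepsilon C+\int_{\delta_y\le\xi}\delta_y\,d\nu,\qquad U_2(\xi)=\varepsilon C+\int_{\delta_y\le\xi}e_y\,d\nu,$$
$$U_3(\xi)=\varepsilon C+\int_{\delta_y\le\xi}\Big(1-\frac{L(\xi)}{L(\delta_y)}\Big)e_y\,d\nu .$$
These functions are nondecreasing and right-continuous, with values in $[\varepsilon C,2C]$.

*Choice of tolerance.* Let $\delta$ maximize $U_1(\xi)U_2(\xi)U_3(\xi)\,\xi^{-1/14}$ over $\xi\ge18\gamma\theta(x)$. A maximizer exists because this function is upper semicontinuous and tends to zero. Comparison with the left endpoint gives $\delta\le18\gamma(2/\varepsilon)^{42}\theta(x)$. Since $\gamma=(\varepsilon/3)^{43}$,
$$\delta+\gamma\theta(x)\le\frac\varepsilon{48}\theta(x). \tag{3.9}$$
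Maximality and monotonicity give $U_i(r\delta)\le r^{1/14}U_i(\delta)$ for each $i$ and all $r\ge1$. Hence, for $b>1/14$,
$$\int_{(\delta,\infty)}\Big(\frac\delta\xi\Big)^b\,dU_i(\xi)=\int_1^\infty br^{-b-1}\big(U_i(r\delta)-U_i(\delta)\big)\,dr\le\frac{U_i(\delta)}{14b-1}. \tag{3.10}$$
If $\delta_y>\delta$, monotonicity of $L$ gives $(1-\rho_y)U_2(\delta)\le U_3(\delta_y)$. Therefore
$$1-\rho_y\le\frac{U_3(\delta)}{U_2(\delta)}\Big(\frac{\delta_y}\delta\Big)^{1/14}. \tag{3.11}$$

*Summing over steps.* Use this $\delta$ in $\Phi$, and let $z_t=x+X_{t-1}-\bar Y_t$. Convexity gives $\Phi(z_t)+\langle\nabla\Phi(z_t),\bar Y_t\rangle\le\Phi(x+X_{t-1})$, so
$$\mathbb E\Phi(x+X_n)\le\Phi(x)+\sum_t\mathbb EB_{z_t}(Y_t). \tag{3.12}$$
If $y=Y_t\ne0$ is short, then (3.8) reads
$$B_{z_t}(y)\le\theta(y)-\delta_y-\Big(1-\frac{L(\delta)}{L(\delta_y)}\Big)e_y.$$
The subtracted terms have total expectation $U_1(\delta)+U_3(\delta)-2\varepsilon C$.

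If $y=Y_t$ is long, apply Lemma 3.7 with $s=\max\{\varepsilon,\frac12\sqrt{\delta/\delta_y}\}$. By (2.1),
$$4\gamma\theta(z_t)\le18\gamma\theta(x)+8\gamma\theta(\bar Y_t)\le\delta+8\gamma\theta(\bar Y_t).$$
It follows that
$$B_{z_t}(y)\le(1+6\varepsilon)\theta(y)+\sqrt{\frac\delta{\delta_y}}\,\big(6\delta_y+3(1-\rho_y)e_y\big)+\frac\gamma\varepsilon\big(8\theta(\bar Y_t)+4\theta(y)\big).$$
By Jensen's inequality, the last term has total expectation at most $12\gamma C/\varepsilon\le\varepsilon C$. For the middle term, (3.10) with $i=1$ and $b=\frac12$ gives
$$6\int_{\delta_y>\delta}\sqrt{\delta/\delta_y}\;\delta_y\,d\nu\le U_1(\delta).$$
Likewise, (3.11) followed by (3.10) with $i=2$ and $b=\frac37$ gives
$$3\int_{\delta_y>\delta}\sqrt{\delta/\delta_y}\,(1-\rho_y)e_y\,d\nu\le\tfrac35U_3(\delta).$$
The savings on short steps cancel these two losses up to $2\varepsilon C$. So the sum in (3.12) is at most $(1+9\varepsilon)C$. Now apply (3.7) and (3.9). ∎

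We can now prove Proposition 3.6. Let $\tau_0=0$. While $\tau_i<n$, let $\tau_{i+1}$ be the first $t>\tau_i$ with $\|X_t-X_{\tau_i}\|\ge\|X_{\tau_i}\|/2$, or $n$ if there is none.

Conditionally on $\mathcal F_{\tau_i}$, the steps $Y_t\mathbf 1\{\tau_i<t\le\tau_{i+1}\}$ form a walk. If $X_{\tau_i}\ne0$, Lemma 3.8 applies to it with $x=X_{\tau_i}$. If $X_{\tau_i}=0$, it has one step, and (3.2) gives the same conclusion. Summing over phases,
$$\mathbb Ew(X_n)\le w(0)+(1+9\varepsilon)\operatorname{cost}(X)+\frac\varepsilon{48}\,\mathbb E\sum_{i:\,\tau_i<n}\theta(X_{\tau_i}).$$
Each phase either has $\|X_{\tau_i}\|\le2\|X_{\tau_{i+1}}-X_{\tau_i}\|$, or is the last phase and has $\|X_{\tau_i}\|\le2\|X_n\|$. By (2.1), and Lemma 2.2 applied to each phase and to the whole walk,
$$\mathbb E\sum_i\theta(X_{\tau_i})\le4\,\mathbb E\sum_i\theta(X_{\tau_{i+1}}-X_{\tau_i})+4\,\mathbb E\theta(X_n)\le48\operatorname{cost}(X).$$
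Thus $\mathbb Ew(X_n)\le w(0)+(1+10\varepsilon)\operatorname{cost}(X)$, as claimed. ∎

### 3.3 Convergent Convex PEPs

Consider a fixed-step method $x_n=x_0-\sum_{i<n}W_{n,i}g_i$ for $n=1,\dots,N$. Let $p_{\rm true}(c)$ be the supremum of $f(x_N)-f(x_\star)$ over convex, $cL(\cdot/c)$-inexactly smooth $f$ with a minimizer satisfying $\|x_0-x_\star\|\le D$, and over all subgradient choices. The quantity of interest is $p_{\rm true}(1)$.

Take $\mathcal I=\{0,\dots,N,\star\}$ with $g_\star=0$. Following [14, 15], let $F$ collect the function values and let $G$ be the Gram matrix of $x_0-x_\star,g_0,\dots,g_N$. Define
$$p_{m,T}=\sup_{F,G}\big\{f_N-f_\star:\ G\succeq0,\ \|x_0-x_\star\|^2\le D^2,\ \text{the }(m,T)\text{-tree inequalities hold}\big\}.$$

**Theorem 3.9.** *Let $L(\cdot)$ satisfy our assumptions and let $d\ge N+2$. This program is convex and has at most $(N+2)^{m^T+1}$ tree constraints. Moreover,*
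$$p_{\rm true}(1)\le p_{m,T}\le p_{\rm true}(c_{m,T}),\qquad\lim_{m,T\to\infty}p_{m,T}=p_{\rm true}(1).$$
*If $\theta(y)=\frac\beta{p+1}\|y\|^{p+1}$ with $p\in[0,1)$, then $p_{m,T}\le c_{m,T}^{2/(1-p)}\,p_{\rm true}(1)$ for all $N$ and $W$.*

*Proof.* Each $\ell_i(x_j)$ and each $\|\bar g_v-\bar g_{v^-}\|^2$ is linear in $(F,G)$, and $\psi(u)$ is a supremum of affine functions of $\|u\|^2$. So the program is convex. Every feasible $G$ is a Gram matrix of vectors in $\mathbb R^d$, so Theorem 3.2 gives the two inequalities.

For the limit, normalize $x_\star=0$ and $f_\star=0$. The pairwise inequalities give
$$\frac{\|g_i\|^2}{2L(1)}-1\le\psi(g_i)\le f_i\le\langle g_i,x_i\rangle .$$
By induction on $i$, all feasible observations lie in a bounded set independent of $(m,T)$. Take $m,T\to\infty$ along a sequence attaining $\limsup p_{m,T}$, and pass to a limit point of nearly optimal observations. By Theorem 3.2, the observations at level $(m,T)$ satisfy every tree inequality with $c_{m,T}\psi(\cdot/c_{m,T})$ in place of $\psi$. By lower semicontinuity, the limit satisfies every tree inequality with $\psi$. It is interpolable by Theorem 3.3, so $\limsup p_{m,T}\le p_{\rm true}(1)$.

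For the last claim, let $\lambda=c^{1/(1-p)}\ge1$. The map $f\mapsto\lambda^{-2}f(\lambda\,\cdot)$ changes $c\theta$ to $\theta$. It divides the iterates by $\lambda$ and objective gaps by $\lambda^2$. Hence $p_{\rm true}(c)\le\lambda^2p_{\rm true}(1)$. ∎

## 4 A Lower Bound for Conditions on k Observations

If every $k$ observations of $\mathcal H$ are interpolable, then $\mathcal H$ satisfies every necessary condition involving $k$ observations at a time. The next theorem therefore limits all such conditions, whatever their form.

**Theorem 4.1.** *There is an $L(\cdot)$ satisfying our assumptions with the following property. For every $k\ge2$, there is a finite $\mathcal H$, in some dimension, whose subsets of size at most $k$ are all interpolable, but which is not $c$-interpolable for*
$$c=1+2^{-28}\lceil\log_2(k+1)\rceil^{-8}.$$

Let $c(k)$ be the best factor guaranteed by interpolability of all subsets of size at most $k$, uniformly over $L(\cdot)$ and $d$. Theorem 4.1 and Theorem 3.2 with $m=T$ give
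$$\Omega\big((\log k)^{-8}\big)\le c(k)-1\le O\Big(\big(\tfrac{\log\log k}{\log k}\big)^{1/43}\Big).$$
Equivalently, the least valid $k(\varepsilon)$ in Corollary 3.4 is $\exp(\varepsilon^{-\Theta(1)})$.

### 4.1 A Hard Set of Observations

We place nearly orthonormal gradients on a binary tree. Each level at which both children are present contributes a small violation of interpolability. A set of $k$ nodes cannot branch often enough for these violations to add up.

Fix $k\ge2$ and set
$$\Lambda=\lceil\log_2(k+1)\rceil,\quad H=32\Lambda^2,\quad K=50H^3,\quad\varepsilon=\frac8H,\quad\zeta=\frac{5H}K=\frac1{10H^2},\quad\eta=\frac1{200H^4}.$$
Note that $H\ge128$ and $\varepsilon\le1/16$. Define
$$\omega(u)=\frac K2(\|u\|^2-2),\qquad\psi_k(u)=\max_{t=1,\dots,H}K^t\big(\omega(u)-5(t-1)\big)_+ .$$
Throughout this subsection, suppose $L(\cdot)$ satisfies our assumptions and
$$\psi_k(u)\le\psi(u)\le\psi_k(u)+\frac\varepsilon8\|u\|^2\qquad\text{whenever }\|u\|^2\le3. \tag{4.1}$$

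Let $V$ be the complete binary tree of depth $H$, and write $v1,v2$ for the children of $v$. Put $\alpha_{vw}=5t/K$ if $v$ and $w$ are adjacent and the deeper one has depth $t$. Otherwise put $\alpha_{vw}=0$. Since $\alpha_{vw}\le\zeta<1/3$, the matrix $I-\alpha$ is strictly diagonally dominant. So it is the Gram matrix of a basis $(g_v)_{v\in V}$ of $\mathbb R^{|V|}$. The convex hull of these vectors and $0$ has squared diameter at most $3$.

Set
$$\beta=\frac{13}4-\varepsilon,\qquad b_v=\beta K^{|v|}+\frac\varepsilon8,\qquad M=4K^{H+1}.$$
Define $x_v$ by $\langle x_v,g_w\rangle=M\mathbf 1\{v=w\}$, and let
$$\mathcal H=\{(0,0,0)\}\cup\{(x_v,M-b_v,g_v):v\in V\}.$$

**Lemma 4.2.** *The set $\mathcal H$ is not $(1+\eta)$-interpolable.*

*Proof.* Suppose $f$ is such an interpolant. Then $h=f^*$ satisfies $h\ge0$ and $h(g_v)=b_v$. Condition 3 of Lemma 2.1 holds with $\tilde\psi(u)=(1+\eta)\psi(u/(1+\eta))$. By (4.1), for $\|u\|^2\le3$ and $1\le t\le H$,
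$$\tilde\psi(u)\ge K^t\big(\omega(u)-3K\eta-5(t-1)\big).$$

Define $a_v=g_v$ at the leaves, and recursively
$$a_v=\Big(1-\frac1K\Big)g_v+\frac1{2K}(a_{v1}+a_{v2}).$$
Fix $v$ of depth $t-1$, and let $a(s)=(1-s)g_v+\frac s2(a_{v1}+a_{v2})$ for $0\le s\le1/K$.

Expand $a_{v1}-a(s)$ in the basis $(g_w)$. Its coefficient at $v1$ is at least $1-s/2-1/K$, and its coefficient at $v$ is $-(1-s)$. The other coefficients have absolute sum at most $2/K$, and all coefficients together have absolute sum at most $2$. Hence
$$\|a_{v1}-a(s)\|^2\ge2-3s-\frac2K+\frac{10t}K\Big(1-\frac3K\Big)-\frac{8\zeta}K .$$
This gives $\omega(a_{v1}-a(s))\ge5t-1-\frac32Ks-7\zeta$, and the same holds for $v2$. Since $7\zeta+3K\eta\le\varepsilon/8$,
$$\tilde\psi(a_{vi}-a(s))\ge\chi(s):=K^t\Big(4-\frac32Ks-\frac\varepsilon8\Big)>0,\qquad i=1,2.$$

Let $\bar h=\frac12(h(a_{v1})+h(a_{v2}))$. For $s<s'$, the point $a(s')$ is a convex combination of $a(s)$, $a_{v1}$ and $a_{v2}$, with weight $\frac{1-s'}{1-s}$ on $a(s)$. Apply condition 3 and discard the nonnegative $\tilde\psi$ term belonging to $a(s)$. This gives
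$$\frac{h(a(s'))-\bar h}{1-s'}-\frac{h(a(s))-\bar h}{1-s}\le-\frac{(s'-s)\chi(s')}{(1-s)(1-s')}\le-(s'-s)\chi(s').$$
Sum over increasingly fine partitions of $[0,1/K]$. Since $\int_0^{1/K}\chi=K^{t-1}(\frac{13}4-\frac\varepsilon8)$, we obtain
$$h(a_v)\le\frac{\bar h}K+\Big(1-\frac1K\Big)\Big(b_v-\int_0^{1/K}\chi\Big)\le\frac{\bar h}K-\frac\varepsilon2K^{t-1}.$$
So $\phi_t=\max_{|v|=t}h(a_v)/K^t$ satisfies $\phi_{t-1}\le\phi_t-\varepsilon/2$. As $\phi_H<4=H\varepsilon/2$, we get $\phi_0<0$, contradicting $h\ge0$. ∎

**Lemma 4.3.** *For every $S\subseteq V$ with $1\le|S|\le k$, the observations indexed by $S$, together with $(0,0,0)$, are interpolable.*

*Proof.* We construct the conjugate of the interpolant in four steps.

*Step 1: Local functions.* Give each leaf two fictitious children outside $S$. Let $n_v=1$ for $v\notin S$ and $n_v=n_{v1}+n_{v2}$ for $v\in S$. Then $n_v\le k+1$. Put
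$$s_v=3\varepsilon\log_2n_v\le3\varepsilon\Lambda,\qquad\sigma_v=\frac52+s_v\le3.$$
Let $q(y)=y_1^2+y_1y_2+y_2^2$, whose conjugate is $q^*(x)=\frac13(x_1^2-x_1x_2+x_2^2)$. For $v\in S$ and $z\in\mathbb R_+^2$, define
$$J_v(z)=\max_{0\le y\le z}\{\sigma_{v1}y_1+\sigma_{v2}y_2-q(y)\}.$$
Since $q^*(x)\le\frac13\max(x_1,x_2)^2$ for $x\ge0$, we have $0\le J_v\le3$.

If $y$ attains this maximum, its optimality conditions show that $r_i=(\sigma_{vi}-\partial_iq(y))_+$ defines a supergradient $r$ of $J_v$ at $z$. So $J_v$ is concave and Lipschitz. Using $0\le y\le z$ and $J_v(0)=0$,
$$(\sigma_{vi}-z_1-z_2-z_i)_+\le r_i\le3,\qquad\langle r,z\rangle\le J_v(z). \tag{4.2}$$
Also,
$$J_v(z)-z_1-z_2\le q^*(\sigma_{v1}-1,\sigma_{v2}-1)=\frac34+\frac{s_{v1}+s_{v2}}2+q^*(s_{v1},s_{v2}).$$
The arithmetic-geometric mean inequality bounds the middle term by $s_v-3\varepsilon$. The last term is at most $3\varepsilon^2\Lambda^2\le\varepsilon$. Therefore
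$$\beta-J_v(z)+\sigma_v\ge5+\varepsilon-z_1-z_2. \tag{4.3}$$

*Step 2: The conjugate.* Write points of $\Omega=\operatorname{conv}(\{0\}\cup\{g_v:v\in S\})$ as $u=\sum_v\pi_vg_v$, with $\pi_v=0$ off $S$. Let $z^v(u)=K(\pi_{v1},\pi_{v2})$, and define on $\Omega$
$$h_v(u)=\big(\beta-J_v(z^v(u))-20(1-\pi_v)\big)_+,\qquad h(u)=\frac\varepsilon8\|u\|^2+\sum_{v\in S}K^{|v|}h_v(u).$$
Set $h=\infty$ off $\Omega$. Then $h$ is closed, convex and nonnegative, with $h(0)=0$ and $h(g_v)=b_v$.

On $\Omega$ we have $J_v(z^v(u))\le3K(1-\pi_v)$ and $\|u\|^2\ge1-4(1-\pi_v)$. Hence
$$h(u)\ge b_v-M(1-\pi_v)=b_v+\langle x_v,u-g_v\rangle .$$
So $x_v\in\partial h(g_v)$ and $0\in\partial h(0)$, and the finite convex function $f=h^*$ matches the observations.

Fix $u\in\Omega$. For each $v\in S$, choose an affine minorant $\lambda_v$ of $h_v$ that is exact at $u$. Take $\lambda_v=0$ if $h_v(u)=0$, and otherwise use the supergradient from (4.2). We claim that
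$$\sum_{v\in S}K^{|v|}\big(h_v(u')-\lambda_v(u')\big)\ge\psi_k(u'-u)\qquad\forall u'\in\Omega. \tag{4.4}$$
Given this claim, (4.1) shows that $h$ lies above an affine function exact at $u$ plus $\psi(\cdot-u)$. Taking $u=\mathbb EU$ and averaging gives condition 3 of Lemma 2.1, which proves the lemma.

Every summand in (4.4) is nonnegative, so we may assume $\|u'-u\|^2>2$.

*Step 3: Such pairs lie near an edge.* Let $\pi'$ be the coordinates of $u'$, and put $P=(\pi-\pi')_+$ and $P'=(\pi'-\pi)_+$. Each has sum at most one. Write their largest entries as $P_v=1-\iota$ and $P'_w=1-\iota'$, and let $\Delta=\iota+\iota'$. Then
$$2<\|u'-u\|^2\le\|P\|_2^2+\|P'\|_2^2+2P^\top\alpha P'\le2-\Delta+2\zeta,$$
so $\Delta<2\zeta$. Now use the sharper bounds $\|P\|_2^2\le(1-\iota)^2+\iota^2$, its analogue for $P'$, and $P^\top\alpha P'\le\alpha_{vw}+\zeta\Delta$. They give
$$0<\omega(u'-u)\le K\alpha_{vw}-(1-3\zeta)K\Delta .$$
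So $v$ and $w$ are adjacent nodes of $S$.

Let $t$ be the larger of their depths, so that $K\alpha_{vw}=5t$. In the maximum defining $\psi_k(u'-u)$, terms with index above $t$ vanish, and terms with index below $t$ are at most $\zeta K^t$. Since $3\zeta K\Delta\le3/H$ and $\zeta\le3/H$,
$$\psi_k(u'-u)\le K^t\big((5-K\Delta)_++3/H\big). \tag{4.5}$$

*Step 4: The two directions along the edge.* We have $\pi_v\ge1-2\zeta$, so $h_v(u)>0$. Let $r$ be the chosen supergradient of $J_v$ at $z=z^v(u)$. By (4.2) and $\pi'_v\le2\zeta$,
$$-\lambda_v(u')\ge\langle r,z^v(u')\rangle+20(1-\pi_v')-\beta\ge\langle r,z^v(u')\rangle+6.$$
If $w$ is the parent of $v$, then $|v|=t$. The summand of $v$ in (4.4) is then at least $6K^t$, which suffices by (4.5).

Otherwise $w$ is a child of $v$, say $w=v1$. Let $z'=z^w(u')$. Since $\pi'_w\ge1-2\zeta$, the summand of $v$ is at least $K^t(r_1-6\zeta)$. Since $\pi_w\le2\zeta$, we have $\lambda_w=0$, so the summand of $w$ is at least $K^t(\beta-J_w(z')-40\zeta)$. Moreover,
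$$K\Delta\ge K(1-\pi_v)+K\pi_w+K(1-\pi'_w)\ge2z_1+z_2+z_1'+z_2'.$$
By (4.2) and (4.3), it follows that $r_1+\beta-J_w(z')\ge\varepsilon+5-K\Delta$. The same quantity is also at least $\beta-3\ge\varepsilon$. So the two summands total at least
$$K^t\big((5-K\Delta)_++\varepsilon-46\zeta\big).$$
As $\varepsilon-46\zeta\ge3/H$, (4.5) gives (4.4). ∎

### 4.2 Proof of Theorem 4.1

First we check which functions $\psi$ are available. Let $\Psi:[0,\infty)\to[0,\infty)$ be convex, zero near $0$, and not identically zero. Define $L$ by
$$\frac1{2L(\delta)}=\inf_{s>0}\frac{\Psi(s)+\delta}s .$$
The right side is concave, nondecreasing, continuous, and positive for $\delta>0$. So $L$ satisfies our assumptions. Since $\Psi$ is the supremum of its tangent lines, and each has nonpositive intercept, the associated function is $\psi(u)=\Psi(\|u\|^2)$.

Now let
$$\psi(u)=\sum_{k\ge2}A_k\psi_k(2^{-k}u).$$
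This sum is locally finite and has the form just described. Each $\psi_k$ is bounded by a multiple of $\|u\|^2$. So we can choose $A_k>0$ inductively such that
$$\sum_{l<k}A_l\psi_l(2^{k-l}u)\le A_k\frac{\varepsilon_k}8\|u\|^2,$$
where $\varepsilon_k$ is the parameter $\varepsilon$ of Section 4.1. For $l>k$, the term $\psi_l(2^{k-l}u)$ vanishes when $\|u\|^2\le3$. Thus $A_k^{-1}\psi(2^k\,\cdot)$ satisfies (4.1).

Lemmas 4.2 and 4.3 give the required observations for this rescaled class, since $\eta\ge2^{-28}\Lambda^{-8}$. By condition 3 of Lemma 2.1, the map $f\mapsto A_kf(2^k\cdot/A_k)$ carries the rescaled class onto the class of $\psi$ and preserves each factor $c$. Rescaling the observations accordingly completes the proof. ∎

Two questions remain open: the exact power of $\log k$ in $c(k)$, and the best rate for a fixed Hölder exponent $p\in(0,1)$, which Theorem 4.1 does not address.

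## Appendix A: Deferred Proofs from Section 2

**Proof of Lemma 2.1.** $(1\Rightarrow2)$ For $g\in\partial f(z)$,
$$\mathbb Ef(z+Y)\le f(z)+\langle g,\mathbb EY\rangle+\mathbb E\theta(Y)\le f(z+\mathbb EY)+\mathbb E\theta(Y).$$

$(2\Rightarrow3)$ We may assume $\mathbb Ef^*(U)<\infty$. For any $x$ and any $Y$ that is a function of $U$,
$$f(x)\ge\mathbb E\big[f(x+Y-\mathbb EY)-\theta(Y)\big]\ge\langle\mathbb EU,x\rangle-\mathbb Ef^*(U)+\mathbb E\big[\langle U-\mathbb EU,Y\rangle-\theta(Y)\big].$$
Optimizing over $Y$ and then over $x$ gives condition 3.

$(3\Rightarrow1)$ Let $g\in\partial f(x)$, so that $x\in\partial f^*(g)$. Let $U$ equal $u$ with probability $s$ and $g$ otherwise. Condition 3 and the subgradient inequality, divided by $s$, give
$$f^*(u)\ge f^*(g)+\langle x,u-g\rangle+\psi\big((1-s)(u-g)\big).$$
Let $s\to0$, using lower semicontinuity of $\psi$. Taking conjugates in $u$ then gives $f(y)\le f(x)+\langle g,y-x\rangle+\theta(y-x)$. ∎

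**Proof of Lemma 2.2.** For $z\neq0$, the quadratic $\frac{L(\delta_z)}2\|\cdot\|^2+\delta_z$ touches the convex function $\theta$ from above at $z$. So $g=L(\delta_z)z$ is the gradient of $\theta$ there. Let $R=\theta(z+y)-\theta(z)-\langle g,y\rangle$.

If $\|y\|\le\|z\|$, this quadratic bound and (2.1) give
$$R\le\theta(z)\frac{\|y\|^2}{\|z\|^2}\le\theta(y).$$
If $\|y\|>\|z\|$, then $\|g\|\le2\theta(z)/\|z\|$ and (2.1) give
$$R\le4\theta(y)+2\theta(z)\frac{\|y\|}{\|z\|}\le6\theta(y).$$
For $z=0$, the bound $R\le6\theta(y)$ holds with $g=0$.

As in $(1\Rightarrow2)$ above, it follows that $\mathbb E\theta(z+Y)\le\theta(z+\mathbb EY)+6\,\mathbb E\theta(Y)$. Apply this conditionally on $\mathcal F_{t-1}$ with $z=X_{t-1}-\bar Y_t$, and sum over $t$. ∎
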